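# Optimizing Unimodal Arrays: Tight Bounds for Unimodal Columns and for Total Unimodality in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many probes are needed to find a local maximum of an $m\times n$ matrix with unimodal columns. For $m\ge n$ the answer is $\Theta(\log m+\log^2 n+\log m\log n/\log\log m)$, with or without randomization. This improves both the lower bound and the upper bound of Demaine and Langerman. We also address their two predictions for $d$-dimensional arrays of side $n$. A totally unimodal array can be maximized with $2^{O(d)}\log n$ probes, which is optimal for every fixed $d$. In contrast, for fixed $d\ge3$, a unique local maximum together with unimodality on all axis-parallel lines still leaves a deterministic lower bound of $\Omega(n^{d-2})$.

## 1 Introduction

A local maximum of a sequence of length $n$ can be found with $O(\log n)$ probes [8], while an $n\times n$ matrix can require $\Omega(n)$ probes [1, 9, 11]. Motivated by distance problems in geometry, Demaine and Langerman [3] asked which unimodality properties bring the cost back down to polylogarithmic.

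Two of their results are our starting point. The first concerns $m\times n$ matrices with unimodal columns ($\updownarrow$ *unimodal* matrices). They gave an $O(\log m\log n)$ algorithm and a matching deterministic lower bound for $m\le n$. For $m>n$ their lower bounds are $\Omega(\log^2n)$ and $\Omega(\log m)$. The second is a logarithmic algorithm for *totally unimodal* matrices, in which every submatrix has one local maximum. They predicted that in $d$ dimensions the logarithmic bound would persist and the squared-logarithmic bounds would become $\log^d n$.

We close the gap in the first result. For all $m,n\ge2$, the complexity of the $\updownarrow$ unimodal problem is $\Theta(\Phi(m,n))$, where

$$\Phi(m,n)=\lg m+\lg n\cdot\lg\min\{m,n\}+\frac{\lg m\cdot\lg n}{\lg\lg 2m}.$$

The algorithm is deterministic. The lower bound holds for randomized algorithms, even when the local maximum is unique. Neither earlier bound was tight: for $\lg m=\lg^2n$ they give $\Omega(\log^2n)$ and $O(\log^3n)$, and the answer is $\Theta(\log^3n/\log\log n)$.

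We extend the second result to every dimension, confirming the first prediction. The second prediction fails for $d\ge3$ if unimodality of rows and columns is generalized to unimodality on all axis-parallel lines. Table 1 lists the bounds. We count only probes, and we do not try to improve the explicit constants in [3].

| Assumption | In [3] | This paper |
|---|---|---|
| $\updownarrow$ unimodal, $m\ge n$ | $O(\log m\log n)$, $\Omega(\log m+\log^2n)$ | $\Theta\big(\log m+\log^2n+\frac{\log m\log n}{\log\log m}\big)$, deterministic and randomized [Thms. 1, 2] |
| $\updownarrow$ unimodal, $m\le n$ | $\Theta(\log m\log n)$, deterministic | the same for randomized algorithms [Thm. 2] |
| Unique local maximum and unimodal lines, fixed $d\ge3$ | $\log^dn$ predicted | $O(n^{d-2}\log n)$ and $\Omega(n^{d-2})$, deterministic [Lem. 10, Thm. 3] |
| Totally unimodal, dimension $d$ | $O(\log n)$ for $d=2$, predicted for fixed $d$ | $2^{O(d)}\log n$ and $\Omega(\log n)$ [Thm. 4]; $e^{O(\sqrt{d\log d})}\log n$ expected [Thm. 5] |

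**Table 1.** Probes needed to find a local maximum. In the last two rows every side has length $n$.

Several ideas come from related problems. Etessami et al. [4] proved a randomized $\Omega(\log^2n)$ bound for planar Tarski fixed points by hiding an ordered search along a random path, and Phillips [12] proved a quantum version. Lemma 8 adapts this idea. The term involving $\log\log m$ needs a different distribution and a different algorithm.

A totally unimodal array induces a unique-sink orientation of a grid [6]. Gärtner et al. [5] showed that Clarkson's sampling method [2] finds the sink of such an orientation in expected linear time in fixed dimension. Our algorithm also follows Clarkson's plan of solving logarithmically many small subproblems. The new point is that the indices that could improve a subproblem's solution lie in $2d$ known intervals, so none of them has to be tested. Cutting each axis at quantiles, as we do, also appears in recent work on $\ell_1$ fixed points [14].

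Sections 2 and 3 give the definitions and the elimination rules. Section 4 treats unimodal columns, Section 5 unimodal lines in higher dimensions, and Sections 6 and 7 total unimodality.

## 2 Unimodality Properties

Write $[n]=\{1,\dots,n\}$ and $\lg=\log_2$. An *array* is a function $f:D\to\mathbb R$ on $D=[n_1]\times\dots\times[n_d]$, and a *probe* returns one value of $f$. Points at $\ell_1$ distance 1 are *neighbors*. As in [3], neighbors are assumed to have different values. A *local maximum* is a point whose value exceeds those of all its neighbors.

An array is $\odot$ *unimodal* if it has exactly one local maximum. For a sequence this means a strict increase up to a *mode*, followed by a strict decrease, where either part may be empty. An array is *axis unimodal* if every axis-parallel line is unimodal. In a $\updownarrow$ unimodal matrix $f:[m]\times[n]\to\mathbb R$, we write $\mu(j)$ for the mode of column $j$.

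A *subarray* is the restriction of $f$ to a product $A_1\times\dots\times A_d$ of nonempty sets $A_k\subseteq[n_k]$, with consecutive elements of $A_k$ regarded as adjacent. An array is *totally unimodal* if all its subarrays are $\odot$ unimodal.

**Lemma 1.** *In a subarray of a totally unimodal array, a point whose value is at least that of each neighbor is the unique point of largest value.*

*Proof.* Two points on an axis-parallel line form a subarray, so their values differ. Hence a point as in the statement is a local maximum. The same applies to every point of largest value, and there is only one local maximum. $\square$

In our lower bounds, a randomized algorithm with $q$ probes makes at most $q$ probes and is correct with probability at least $2/3$ on every admissible input.

## 3 Elimination Lemmas

Let $f$ be $\updownarrow$ unimodal. Probing $(i,j)$ and $(i+1,j)$ decides whether $\mu(j)\le i$. We call this a *test*.

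Column $j$ is *left-safe* if $j=1$ or $f(\mu(j),j)>f(\mu(j),j-1)$. It is *right-safe* if $j=n$ or $f(\mu(j),j)>f(\mu(j),j+1)$. A *window* is a nonempty interval $[a,b]$ of columns with $a$ left-safe and $b$ right-safe. In particular, $[1,n]$ is a window.

The first way to shrink a window is the familiar one.

**Lemma 2.** *Suppose that $c$ lies in a window $[a,b]$ and $\mu(c)$ is known. Three probes either show that $(\mu(c),c)$ is a local maximum, or identify $[a,c-1]$ or $[c+1,b]$ as a window.*

*Proof.* Probe $(\mu(c),c)$ and its horizontal neighbors. If $c$ is safe on both sides, we have a local maximum. If $c$ is not right-safe, then $c<b$ and
$$f(\mu(c+1),c+1)\ge f(\mu(c),c+1)>f(\mu(c),c)\ge f(\mu(c+1),c),$$
so $c+1$ is left-safe. The other case is symmetric. $\square$

The second way needs only a row that separates two modes. Its cost does not depend on $m$.

**Lemma 3.** *Suppose that $c<c'$ lie in a window $[a,b]$, and that we know a row $i$ such that exactly one of $\mu(c),\mu(c')$ is at most $i$. Then $O(\log n)$ probes find an index $j$ with $c\le j<c'$ and identify $[a,j]$ or $[j+1,b]$ as a window.*

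*Proof.* Binary search with tests at row $i$ finds $j\in[c,c'-1]$ such that exactly one of $\mu(j),\mu(j+1)$ is at most $i$. Thus $i$ lies weakly between these two modes. If $f(i,j)>f(i,j+1)$, then
$$f(\mu(j),j)\ge f(i,j)>f(i,j+1)\ge f(\mu(j),j+1),$$
where the last step uses the unimodality of column $j+1$. So $j$ is right-safe. If $f(i,j)<f(i,j+1)$, the symmetric argument shows that $j+1$ is left-safe. $\square$

For totally unimodal arrays we have a rule that works in every dimension. A *gap* of $A_k$ is a maximal interval of $[n_k]\setminus A_k$. It *borders* $v\in A_k$ if it contains $v-1$ or $v+1$.

**Lemma 4.** *Let $x^*$ be the maximum of a totally unimodal array, and let $z$ be the maximum of a subarray $A_1\times\dots\times A_d$. If $z\ne x^*$, then for some $k$ the coordinate $x^*_k$ lies in a gap of $A_k$ that borders $z_k$.*

*Proof.* Otherwise $z$ has the same neighbors in $\prod_k(A_k\cup\{x_k^*\})$ as in $\prod_kA_k$. The larger subarray then has two local maxima, $z$ and $x^*$. $\square$

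## 4 $\updownarrow$ Unimodal

### 4.1 Upper Bound

Finding one mode costs $O(\log m)$ probes and halves the window. When $m$ is large, a comparable number of probes can shrink the window much further, because many columns can share one binary search.

**Lemma 5.** *Given an integer $k\ge2$ and a window of width $w$, we can find a local maximum or a window of width less than $w/k$ with $O(\log m+(k+\log n)\log k)$ probes.*

*Proof.* Mark every $\lceil w/k\rceil$th column of the window. There are at most $k$ marks, and every run of unmarked columns is shorter than $w/k$. It therefore suffices to shrink the window until it contains no marked column.

Let $B=k+\lceil\lg n\rceil$. We maintain an interval $I$ of rows that contains the modes of all marked columns in the current window. Initially $I=[m]$. One *step* proceeds as follows.

1. Let $c$ be a median marked column of the window. Search for $\mu(c)$ in $I$ by bisection, stopping after $B$ tests or when $\mu(c)$ is known. Let $I'$ be the remaining interval.
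2. If $|I'|=1$, apply Lemma 2 to $c$ and end the step.
3. Use two tests on each marked column of the window to decide whether its mode lies in $I'$. Call the column *stray* if it does not. For a stray column, these tests supply a row separating its mode from $\mu(c)$.
4. If there is a stray column to the right of $c$, apply Lemma 3 to $c$ and the nearest one. If $c$ is still in the window, do the same on the left.
5. If $c$ is still in the window, replace $I$ by $I'$.

An application of Lemma 3 that keeps $c$ removes all stray columns on that side of $c$. Hence item 5 preserves the invariant.

A step that removes $c$ leaves a window on one side of $c$, so it at least halves the number of marked columns. There are at most $1+\lg k$ such steps. Any other step either finds a local maximum or reaches item 5. In the latter case $2\le|I'|\le\lceil|I|/2^B\rceil$, and so $|I'|\le|I|/2^{B-1}$. This happens at most $\lg m/(B-1)$ times. Each step costs $O(B)$ probes, giving $O(\log m+B\log k)$ in total. $\square$

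**Theorem 1.** *For all $m,n\ge2$, a deterministic algorithm finds a local maximum of a $\updownarrow$ unimodal $m\times n$ matrix with $O(\Phi(m,n))$ probes.*

*Proof.* If $m\le n$, repeatedly find the mode of the middle column of the window and apply Lemma 2. This costs $O(\log m\log n)$ probes, the bound of [3].

If $m>n$, apply Lemma 5 repeatedly with $k=\lceil\sqrt{\lg2m}\,\rceil$. Windows are nonempty, so a local maximum is found within $\lceil\lg n/\lg k\rceil$ applications. Since $k\log k=O(\log m)$, the cost is at most a constant times
$$\Big(1+\frac{\lg n}{\lg k}\Big)(\lg m+\lg n\lg k)=\lg m+\lg n\lg k+\frac{\lg m\lg n}{\lg k}+\lg^2n.$$
The third term absorbs the second because $\lg^2k=O(\lg m)$. Finally, $\lg k=\Theta(\lg\lg2m)$. $\square$

### 4.2 Lower Bound

**Theorem 2.** *For all $m,n\ge2$, a randomized algorithm that finds a local maximum of a $\updownarrow$ unimodal $m\times n$ matrix needs $\Omega(\Phi(m,n))$ probes. This holds even if the matrix is promised to be $\odot$ unimodal.*

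*Proof.* We define one family of matrices and put three distributions on it, one for each term of $\Phi$. For $p\in[N]$, define $\Lambda_{N,p}:[N]\to[N]$ by
$$\Lambda_{N,p}(x)=\begin{cases}x&\text{if }x<p,\\ N&\text{if }x=p,\\ N+1-x&\text{if }x>p.\end{cases}$$
This sequence is unimodal with mode $p$. Its value at $x$ depends on $p$ only through the comparison of $x$ with $p$.

Take any map $\mu:[n]\to[m]$ and any *target* $t\in[n]$. Let $C_j=\{j-1,j,j+1\}\cap[n]$, and let $R_j$ be the smallest interval containing $\mu(j')$ for all $j'\in C_j$. Set
$$f(i,j)=\Lambda_{m,\mu(j)}(i)+m\,\Lambda_{n,t}(j)\,\mathbf 1[i\in R_j]+\frac{j}{n+1}.$$

**Lemma 6.** *This matrix is $\updownarrow$ unimodal with modes $\mu(j)$, and its only local maximum is $(\mu(t),t)$. The comparisons of $i$ with $\mu(j')$, for $j'\in C_j$, decide whether $i\in R_j$. If $i\notin R_j$, they determine $f(i,j)$. If $i\in R_j$, they do so together with the comparison of $j$ with $t$.*

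*Proof.* Adding a positive constant on an interval containing the mode preserves unimodality and the mode. Horizontal neighbors have different fractional parts, so their values differ.

For $j\ne t$, let $j'$ be the next column in the direction of $t$. Then $\mu(j)\in R_{j'}$, so
$$\lfloor f(\mu(j),j')\rfloor\ge1+m(\Lambda_{n,t}(j)+1)>\lfloor f(\mu(j),j)\rfloor.$$
Thus column $j$ contains no local maximum. The claims about comparisons follow from the formula for $f$. $\square$

The modes will be built from *keys*, which are independent uniform random elements of a set $[h]$. Comparing a key with a number has three possible outcomes. A key is *opened* once some comparison with it returns equality.

**Lemma 7.** *A deterministic procedure that accesses the keys only through at most $Q$ comparisons opens $s$ or more distinct keys with probability at most $3^Qh^{-s}$.*

*Proof.* Its decision tree has at most $3^Q$ leaves. A leaf with $s$ or more opened keys prescribes their values, so it is reached with probability at most $h^{-s}$. $\square$

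Suppose the algorithm uses $q$ probes. For each distribution below, we fix its random bits so that it becomes deterministic and is correct with probability at least $2/3$ over that distribution.

First let $t=1$, and let all modes equal a single key in $[m]$. One comparison answers each probe, so the algorithm has at most $3^q$ possible outputs. Hence $3^q\ge2m/3$, and
$$q=\Omega(\log m).\tag{1}$$

**Lemma 8.** $q=\Omega(\log n\cdot\log\min\{m,n\})$.

*Proof.* By (1) we may assume that $n$ is large. Let $h=\min\{m,\lfloor\sqrt n\rfloor\}$ and $K=\lfloor n/h\rfloor$. Take keys $y_0,\dots,y_K,z_1,\dots,z_K$ in $[h]$ and an independent uniform $\tau\in[K]$. Define
$$\kappa(j)=\big|\{b\in[K]:(b-1)h+z_b<j\}\big|,\qquad\mu(j)=y_{\kappa(j)},\qquad t=\tau h.$$
Thus the mode switches from $y_{b-1}$ to $y_b$ just after a random column of the $b$th block of $h$ columns. For $b=\lceil j/h\rceil$ we have $\kappa(j)\in\{b-1,b\}$, and comparing $z_b$ with $j-(b-1)h$ decides which. If $b=K+1$, then $\kappa(j)=K$ and no comparison is needed.

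On a probe $(i,j)$, we compute $\kappa(j')$ in this way for each $j'\in C_j$, and we compare $y_{\kappa(j')}$ with $i$. This takes at most six comparisons. Applying Lemma 7 for each fixed $\tau$, the probability that $s$ or more keys are opened is at most $3^{6q}h^{-s}$.

We claim that if $i\in R_j$, then one of these comparisons returns equality for a key whose subscript $b$ satisfies $|j-bh|\le h$. There are two cases.

- If $\kappa$ has a constant value $b$ on $C_j$, then $R_j=\{y_b\}$ and so $i=y_b$. Also $\lceil j/h\rceil\in\{b,b+1\}$.
- Otherwise some $j'\in\{j-1,j\}$ equals $(b-1)h+z_b$ for some $b$. The comparison made for $j'$ then returns equality for $z_b$.

When a key with subscript $b$ is first opened, reveal the *hint* $\max\{-2,\min\{2,\tau-b\}\}$. It determines the comparison of $t$ with every $j$ such that $|j-bh|\le h$. By the claim and Lemma 6, the keys and the hints revealed so far determine the answer to every probe.

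With the keys fixed, the run is therefore a decision tree that branches only at hints, in at most five ways. At most $5^s$ of its leaves follow fewer than $s$ hints, and each leaf is correct for at most one $\tau$. Consequently
$$\frac23\le\frac{5^s}{K}+3^{6q}h^{-s}.$$
Choosing $s=\lfloor\log_5(K/3)\rfloor=\Omega(\log n)$ gives $3^{6q+1}\ge h^s$. The lemma follows because $\log h=\Omega(\log\min\{m,n\})$. $\square$

**Lemma 9.** $q=\Omega(\lg m\lg n/\lg\lg2m)$.

*Proof.* Let $K=\lceil\lg m\rceil^4$. If $m<256$, the claim follows from Lemma 8. If $n<K$, it follows from (1). So assume that $m\ge256$ and $r=\lfloor\log_Kn\rfloor\ge1$. It suffices to derive a contradiction from $q\le(r\lg m)/20$.

Choose $t$ uniformly in $[K^r]$, and let $t_1,\dots,t_r$ be the base-$K$ digits of $t-1$, most significant first. Let $J_0=[n]$. For $1\le\ell\le r$, let $J_\ell$ be the interval of those $j\in[K^r]$ for which the $r$-digit expansion of $j-1$ begins with $t_1,\dots,t_\ell$. Then
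$$J_0\supset J_1\supset\dots\supset J_r=\{t\}.$$
The *depth* $\delta(j)$ is the largest $\ell$ with $j\in J_\ell$. Take keys $y_0,\dots,y_r$ in $[m]$, independent of $t$, and set $\mu(j)=y_{\delta(j)}$.

On a probe $(i,j)$, we *examine* the columns $j'\in C_j$ from left to right, comparing $i$ with $y_{\delta(j')}$. Applying Lemma 7 for each fixed $t$, the probability that $r/2$ or more keys are opened is at most
$$3^{3q}m^{-r/2}\le m^{-r/4}\le\tfrac14.\tag{2}$$

Now fix the keys. Call $t$ *cheap* if the algorithm is correct on it and fewer than $r/2$ keys are opened. We show that a cheap $t$ can be recovered from the following data:

- the set $E$ of indices $\ell\in\{0,\dots,r-1\}$ such that $y_\ell$ is opened during the run;
- the digits $t_{\ell+1}$ for $\ell\in E$;
- the sequence $\lambda_1\le\dots\le\lambda_{3q}$, where $\lambda_a$ is the largest depth seen in the first $a$ examinations (padded by repetition if the run has fewer).

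We replay the algorithm, maintaining the digits $t_1,\dots,t_\lambda$ for the current record depth $\lambda$, which is initially 0. If examining $j'$ raises the record to $\lambda'$, then $\delta(j')=\lambda'$, and the expansion of $j'-1$ supplies $t_1,\dots,t_{\lambda'}$. Otherwise $\delta(j')\le\lambda$, and the known digits determine $\delta(j')$.

So at a probe $(i,j)$ we know the depths and modes of all columns in $C_j$. By Lemma 6, it remains to compare $j$ with $t$ when $i\in R_j$. If $\delta(j)=r$, then $j=t$. Otherwise $j\ne t$, and there are two cases.

- Some column adjacent to $j$ has a different depth from $j$. Since the $J_\ell$ are nested intervals containing $t$, the target lies in the direction in which the depth increases.
- All columns of $C_j$ have the same depth $\ell<r$. Then $R_j=\{y_\ell\}$, so $i=y_\ell$ and $\ell\in E$. We know $t_1,\dots,t_\ell$ because $\ell\le\lambda$, and the data supply $t_{\ell+1}$. Hence we know the interval $J_{\ell+1}$, which contains $t$ but not $j$.

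In both cases we learn on which side of $j$ the target lies. The replay therefore reaches the algorithm's output, whose column is $t$.

There are at most $2^r$ choices for $E$, and for each at most $K^{r/2}$ choices for the digits. The number of nondecreasing sequences is
$$\binom{3q+r}{r}\le\big(e(1+0.15\lg m)\big)^r\le(\lg m)^r.$$
The fraction of targets that are cheap is thus at most $(2\lg m/\sqrt K)^r\le(2/\lg m)^r\le1/4$. Together with (2), this bounds the success probability by $1/2$, a contradiction. $\square$

Bound (1) and Lemmas 8 and 9 cover the three terms of $\Phi$. This proves Theorem 2. $\square$

## 5 Axis Unimodal

In this section $d\ge3$ is fixed, and constants may depend on $d$. Write $p=d-1$. The upper bound uses the divide-and-conquer method of Llewellyn, Tovey, and Trick [9].

**Lemma 10.** *If $f:[n]^d\to\mathbb R$ is unimodal on all lines parallel to the last axis, then a local maximum can be found deterministically with $O(n^{d-2}\log n)$ probes.*

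*Proof.* Evaluating $g(x)=\max_zf(x,z)$ costs $O(\log n)$ probes. It suffices to find $x\in[n]^p$ with no neighbor of larger $g$ value, since the mode of its line is then a local maximum of $f$.

Maintain a box whose outside neighbors have all been evaluated, and a best evaluated point $x$, which lies in the box. Evaluate the middle slice across the longest side of the box, update $x$, and evaluate the neighbors of $x$. If none is better, stop. Otherwise move $x$ to the best one. It lies in the box and off the slice, so we continue on the side containing it. Since $p\ge2$, the slice sizes sum to $O(n^{p-1})$. $\square$

**Theorem 3.** *For fixed $d\ge3$, a deterministic algorithm that maximizes every $\odot$ unimodal, axis unimodal array on $[n]^d$ needs $\Omega(n^{d-2})$ probes.*

We embed an unrestricted $(d-1)$-dimensional problem in two adjacent diagonal layers. The hardness of that problem is classical. We include the separator argument of [9] in the form we need.

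**Lemma 11.** *For $N,p\ge2$, deterministically maximizing an injective, $\odot$ unimodal function from $G=[N]^p$ to the positive integers requires at least $N^{p-1}/(2p)$ probes.*

*Proof.* Join each ordered pair of points by the path that corrects the coordinates in order. A given point lies on at most $pN^{p+1}$ of these $N^{2p}$ paths. After deleting fewer than $N^{p-1}/(2p)$ points, more than half of the paths survive. Some component therefore contains more than half of $G$.

The adversary keeps a connected set $U$ of points without values, initially $G$. On a probe $x\in U$, let $U'$ be a largest component of $U\setminus\{x\}$. The set $U\setminus U'$ is connected. The adversary gives its points the next unused integers, in order of decreasing distance from $x$ within that set, and replaces $U$ by $U'$. Each newly numbered point other than $x$ has a larger neighbor. The point $x$ has a neighbor in $U'$, which will receive a larger value later.

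While fewer than $N^{p-1}/(2p)$ probes have been made, induction shows that $U$ is the large component of the unprobed points. If the algorithm stops during this time, the adversary picks a point of $U$ other than the output and numbers $U$ by decreasing distance from that point within $U$. The chosen point is then the only local maximum. $\square$

*Proof of Theorem 3.* Let $N=\lfloor(n-1)/p\rfloor$, and let $g$ be as in Lemma 11. Write $u_1,\dots,u_p$ for the unit vectors. Set $\beta(x)=1$ if $g(x+u_k)>g(x)$ for some $k$ with $x+u_k\in G$, and $\beta(x)=0$ otherwise. On the box $P=G\times[pN+1]$, put $\sigma=z-\sum_kx_k$ and define
$$f(x,z)=\begin{cases}\sigma&\text{if }\sigma<0,\\ 2g(x)+\mathbf 1[\sigma=\beta(x)]&\text{if }\sigma\in\{0,1\},\\ 1-\sigma&\text{if }\sigma>1.\end{cases}$$

Along an axis-parallel line, $\sigma$ runs monotonically through consecutive integers. The values of $f$ therefore form a contiguous part of a sequence
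$$\dots,-2,-1,a,b,-1,-2,\dots$$
with $a$ and $b$ positive and distinct. Hence $f$ is axis unimodal.

A local maximum $(x,z)$ of $f$ is the mode of its line in the last direction, so it has $\sigma=\beta(x)$ and value $2g(x)+1$. Suppose that $x$ is not the maximum of $g$.

- If $\beta(x)=1$, some neighbor $(x+u_k,z)$ has $\sigma=0$ and value at least $2g(x)+2$.
- If $\beta(x)=0$, then $g(x-u_k)>g(x)$ for some $k$. The neighbor $(x-u_k,z)$ has $\sigma=1$ and value at least $2g(x)+2$.

Both cases are impossible. Thus $f$ has one local maximum, and it lies over the maximum of $g$.

Extend $f$ to $[n]^d$ by $f(w)=f(\pi(w))-\|w-\pi(w)\|_1$, where $\pi(w)$ is the nearest point of $P$. Each line of the extension is a line of $P$, shifted in value and followed by a decreasing tail. Each new point has a larger neighbor. Both unimodality properties are therefore preserved.

A probe to $f$ can be answered with at most $d$ probes to $g$. Lemma 11 now gives the bound $\Omega(N^{p-1})=\Omega(n^{d-2})$. $\square$

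## 6 Totally Unimodal

**Theorem 4.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $n\ge2$, a deterministic algorithm maximizes any $d$-dimensional totally unimodal array with sides at most $n$ using at most $C^d\lg n$ probes. On $[n]^d$, even a randomized algorithm needs $\Omega(\log n)$ probes.*

The planar algorithm of [3] maintains a cross-shaped set of candidates. We let the candidate set take any shape and choose each subarray according to how the candidates are distributed.

**Lemma 12.** *The maximum of a totally unimodal array on a $d$-dimensional domain $D$ can be found by maximizing at most $1+\lg|D|$ adaptively chosen subarrays, each with sides at most $4d$.*

*Proof.* Start with the candidate set $S=D$, and repeat the following round while $S$ is nonempty.

For each axis $k$ and each $\ell\in[4d]$, put into $A_k$ the least $v$ such that at least $\ell|S|/(4d)$ points of $S$ have $k$th coordinate at most $v$. Each gap of $A_k$ then contains the $k$th coordinate of at most $|S|/(4d)$ points of $S$.

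Find the maximum $z$ of $A_1\times\dots\times A_d$, and record it with its value. Keep in $S$ only those points $x$ for which some $x_k$ lies in a gap of $A_k$ bordering $z_k$.

There are at most $2d$ such gaps, so each round at least halves $|S|$. Hence $S$ is empty after at most $1+\lfloor\lg|D|\rfloor$ rounds. By Lemma 4, the global maximum leaves $S$ only in a round in which it equals $z$. It is therefore the best recorded point. $\square$

Probing each subarray in full already gives $O(\log n)$ probes for fixed $d$. To reduce the dependence on $d$, we use the product construction known from unique-sink orientations [6, 13]. Let $T(d,n)$ be the optimal deterministic number of probes for finding the maximum and its value, over $d$-dimensional totally unimodal arrays with sides at most $n$.

**Lemma 13.** $T(d+d',n)\le T(d,n)\,T(d',n)$.

*Proof.* Write the domain as $X\times Y$, with $d$ and $d'$ axes. For $x\in X$, we can find $g(x)=\max_yf(x,y)$ and its maximizer $y(x)$ with $T(d',n)$ probes. It remains to show that $g$ is totally unimodal.

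Let $A$ be a subarray of $X$, and suppose that $g(x)\ge g(x')$ for all neighbors $x'$ of $x$ in $A$. Then $(x,y(x))$ has no larger neighbor in $A\times Y$. By Lemma 1 it is the unique maximum there, so only one $x\in A$ has this property. Every local maximum and every maximizer of $g$ on $A$ has the property. Hence $g$ has a unique maximizer on $A$, and this is its only local maximum. $\square$

*Proof of Theorem 4.* Let $a(d)=T(d,4d)$. Lemma 12 gives
$$T(d,n)\le(1+d\lg n)\,a(d).\tag{3}$$
For $d\ge2$, split the axes into groups of sizes $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Since $1+d_i\lg4d\le2d^2$, Lemma 13 and (3) yield
$$a(d)\le T(d_1,4d)\,T(d_2,4d)\le4d^4\,a(d_1)\,a(d_2),\qquad a(1)\le4.$$
Take logarithms and unfold the recurrence. For each $s\ge0$ there are $O(d/2^s)$ subproblems with size in $[2^s,2^{s+1})$, and each contributes $O(s+1)$. Thus $\lg a(d)=O(d)$, and (3) gives the upper bound.

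For the lower bound, consider the arrays
$$f_t(x)=\Lambda_{n,t}(x_1)+\frac{x_1}{n+1}+x_2+\dots+x_d,\qquad t\in[n].$$
Each is a sum of injective unimodal functions of separate coordinates, so it is totally unimodal. Its maximum has first coordinate $t$. A probe has at most three possible answers as $t$ varies. As in (1), success with $q$ probes requires $3^q\ge2n/3$. $\square$

## 7 Randomized Algorithm

Lemma 12 accepts any method for the small subarrays. The method of Matoušek, Sharir, and Welzl [10] makes the dependence on $d$ subexponential.

**Theorem 5.** *For $d,n\ge2$, a randomized algorithm that is always correct maximizes any $d$-dimensional totally unimodal array with sides at most $n$ using $e^{O(\sqrt{d\log d})}\log n$ expected probes.*

*Proof.* We use the following result of [10]. Let $H$ have $N$ elements, and let $w:2^H\to\mathbb R\cup\{-\infty\}$ be monotone under inclusion. Assume *locality*: if $F\subseteq G$ and $-\infty<w(F)=w(G)<w(G\cup\{h\})$, then $w(F)<w(F\cup\{h\})$. A *basis* is a set of finite value whose proper subsets all have smaller value. Assume that every basis has $d$ elements. Then, starting from any basis, one can find a basis of value $w(H)$ with an expected $e^{O(\sqrt{d\log N}+\log N)}$ operations. Each operation takes a basis $B$ and an element $h$, and either decides whether $w(B\cup\{h\})>w(B)$ or finds a basis inside $B\cup\{h\}$ of value $w(B\cup\{h\})$.

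For a subarray $A_1\times\dots\times A_d$ from Lemma 12, let $H=\{(k,v):v\in A_k\}$, so that $N\le4d^2$. A set $G\subseteq H$ specifies a subarray. Let $w(G)$ be its largest value, or $-\infty$ if $G$ misses an axis. This function is monotone, and its bases are the $d$-element sets that specify single points.

Suppose that $z$ is the maximum for $G$. By Lemma 1, adding $(k,v)$ increases $w(G)$ exactly when replacing $z_k$ by $v$ increases $f(z)$. Nested sets with the same finite value have the same maximum $z$, so locality holds. The same observation shows that each operation takes at most two probes.

Each subarray therefore costs $e^{O(\sqrt{d\log d})}$ expected probes, and there are at most $1+d\lg n$ of them. $\square$

## 8 Conclusion

The complexity of local optimization is now known up to constant factors for $\updownarrow$ unimodal matrices of every shape, and for totally unimodal arrays of every fixed dimension. Theorem 2 also shows that unimodal rows can help. With both rows and columns unimodal and $m\ge n$, the algorithm of [3] uses $O(\log m+\log^2n)$ probes, which is $o(\Phi(m,n))$ when, for example, $\lg m=\lg^2n$.

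Two questions remain open. For axis unimodal arrays in dimension at least three, our bounds differ by a factor of $\log n$. For totally unimodal arrays, we have not determined the optimal dependence on $d$. Already for $n=2$, that question is closely tied to finding sinks of acyclic unique-sink orientations of cubes; see [7] for recent work.
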